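\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\let\hat\widehat
\let\tilde\widetilde
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pow}{{\rm Power}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf The Power of SigClust in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the power of SigClust, which compares the $2$-means cluster index of a sample with its distribution under a fitted Gaussian. Chakravarti, Balakrishnan and Wasserman (2019) gave one sufficient condition for consistency and another for inconsistency, for a symmetrized statistic and a fixed, axis-aligned mixture. We analyze the unmodified bootstrap test against every balanced mixture of two Gaussians with a common covariance, allowing the dimension and the parameters to depend arbitrarily on the sample size. The power is governed by two population quantities: a measure $\Delta$ of the non-Gaussianity seen by $2$-means, and a measure $\beta$ of the inflation of the top sample eigenvalue. Once the larger of them exceeds the sampling noise, the power tends to one if $\Delta\ge6\beta$ and to zero if $\Delta\le\beta/7$. In fixed dimension we obtain a necessary and sufficient condition for consistency, which closes the gap in the earlier theorem, and we prove two conjectures made there. For identity covariance and means $\pm\theta$ we find the detection rate for all $n$ and $d$, and the sharp threshold $\|\theta\|^6=6d/n$ when $n^{1/4}\ll d\ll n$.
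\end{abstract}

\section{Introduction}

A clustering algorithm will split any data set, so one needs a way to tell whether a split reflects real structure. The SigClust test of \citet{liu2008} is a popular answer. It measures the fraction of the variance that remains after $2$-means clustering, and declares the split significant if this fraction is unusually small compared with samples from a fitted Gaussian.

\citet{cbw2019} showed that this test can miss a mixture of two Gaussians however large the sample is. They considered components with means $\pm(a/2,0,\ldots,0)$ and covariance $\diag(\sigma_1^2,\ldots,\sigma_d^2)$, where $\sigma_1^2$ and $\sigma_2^2$ are the two largest variances. They proved consistency when $\sigma_2^2<\sigma_1^2+a^2/4$, and inconsistency when $\sigma_2^2$ exceeds a second threshold, which is about $a^4/(16\sigma_1^2)$ for large $a$. Their analysis constrains the two centers to be symmetric about the origin, uses a deterministic critical value in place of the bootstrap, and holds the dimension and the parameters fixed. They left the case of increasing dimension as an open problem.

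In this paper we remove all of these restrictions. Our main result, Theorem~\ref{thm:main}, applies to any direction of separation, any covariance matrix and any dimension. It needs no eigengap and no relation between $d$ and $n$. Specializing it to the axis-aligned model gives the exact location of the phase transition. For spherical components it shows that the detection rate of SigClust has three regimes.

\subsection{Related Work}

The closest result is the power theorem of \citet{cbw2019} described above. \citet{liu2008} and \citet{kimes2017} prove that the power tends to one in particular models with $n$ fixed and $d\to\infty$. \citet{huang2015} compute the population cluster index of a Gaussian. They argue from it, and observe in simulations, that the upward bias of the top sample eigenvalue makes the test conservative. Theorem~\ref{thm:main} gives a rigorous and quantitative form of their explanation. \citet{keefe2023} and \citet{shen2024} study different tests, based respectively on a weighted index and on multidimensional scaling. \citet{verzelen2017} find minimax rates for detecting mixtures, and also use first absolute moments of projections.

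Population $k$-means centers are known as principal points. See \citet{tarpey1995} for elliptical laws, \citet{qiu2010} for bivariate normal mixtures, and \citet{yamamoto2000} for uniqueness in univariate symmetric location mixtures. The last of these is the source of Lemma~\ref{lem:oned}, for which we include a short proof.

Our upper bounds use the Gaussian comparison method of \citet{gordon1985}, in the way that \citet{stojnic2013} used it for the Hopfield model. The formula that defines $\beta$ is the one for the upper edge of the Marchenko--Pastur law \citep{silverstein1995}. \citet{bandeira2024} prove general two-sided bounds for such edges, with errors involving logarithms of the dimension. We need a lower bound free of the dimension, and we derive one by the classical leave-one-out resolvent method.

\subsection{Outline}

Section~\ref{sec:setup} defines the test, solves the population $2$-means problem and states the main theorem. Section~\ref{sec:cases} gives exact thresholds in two settings, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

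\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_1,\ldots,e_d$ for the standard basis. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Throughout, $c=\sqrt{2/\pi}$. Limits are taken as $n\to\infty$, and all results also hold along subsequences.

\section{Setup and the SigClust Procedure}\label{sec:setup}

We observe an i.i.d.\ sample in $\R^d$,
\begin{equation}\label{eq:model}
X_1,\ldots,X_n\sim\tfrac12N(-\theta,\Sigma)+\tfrac12N(\theta,\Sigma),
\end{equation}
where $\Sigma$ is positive definite. Unless we say otherwise, $d$, $\theta$ and $\Sigma$ may depend on $n$. The test is translation invariant, so centering the mixture loses no generality. The case $\theta=0$ is the null hypothesis. The covariance of $X_1$ is $V=\Sigma+\theta\theta^T$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$.

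\subsection{SigClust}

Let $\hat V=n^{-1}\sum_i(X_i-\overline X)(X_i-\overline X)^T$. The cluster index is
\[
T_n=\frac{W_n}{\tr\hat V},\qquad W_n=\min_{\mu_1,\mu_2\in\R^d}\frac1n\sum_{i=1}^n\min_{j=1,2}\|X_i-\mu_j\|^2 .
\]
Let $T_n^*$ be the same statistic computed from $n$ independent draws from $N(\overline X,\hat V)$. At a fixed level $\alpha\in(0,1)$, SigClust rejects when
\[
\P(T_n^*\le T_n\mid X_1,\ldots,X_n)\le\alpha .
\]
We write $\Pow$ for the probability of rejection, and call the test consistent if $\Pow\to1$.

\subsection{Geometry of $2$-means under the Alternative}

Define
\[
\Lambda=\frac\pi2\max_{\|u\|=1}\big(\E|u^TX_1|\big)^2,\qquad \Delta=\Lambda-\lambda_1 .
\]
For a single Gaussian, $\Delta=0$. By the \emph{axis-aligned model} we mean \eqref{eq:model} with $d\ge2$, $\theta=(a/2)e_1$, $a>0$, and $\Sigma=\diag(\sigma_1^2,\ldots,\sigma_d^2)$ with $\sigma_2^2\ge\cdots\ge\sigma_d^2$. Conditions involving $\sigma_3$ are void if $d=2$. In this model we put
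\[
\kappa=\E|e_1^TX_1|=c\,\sigma_1e^{-a^2/(8\sigma_1^2)}+\frac a2\Big\{2\Phi\Big(\frac a{2\sigma_1}\Big)-1\Big\}.
\]

\begin{theorem}\label{thm:geom}
For the mixture \eqref{eq:model} the following hold.
\begin{enumerate}
\item The minimum of $\E\min_j\|X_1-\mu_j\|^2$ over all $\mu_1,\mu_2\in\R^d$ is $\tr V-c^2\Lambda$. The optimal pairs of centers are exactly $\pm(\E|u^TX_1|)\,u$, where $u$ attains the maximum defining $\Lambda$.
\item $\Delta\ge0$, and $\Delta>0$ unless $\theta$ is orthogonal to the top eigenspace of $V$.
\item In the axis-aligned model, $\Lambda=\max\{\pi\kappa^2/2,\sigma_2^2\}$, and $\Delta>0$ if and only if $\sigma_2^2<\pi\kappa^2/2$. In that case the only optimal pair is $\pm\kappa e_1$. If $\sigma_2^2>\max\{\pi\kappa^2/2,\sigma_3^2\}$, the only optimal pair is $\pm c\sigma_2e_2$.
\end{enumerate}
\end{theorem}

In particular the optimal centers are always symmetric. This proves the conjecture of \citet{cbw2019} that their description of the optimal split holds without the symmetry constraint.

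\subsection{Power}

The quantity $\Delta$ is the signal available to SigClust. It competes with
\begin{equation}\label{eq:beta}
\beta=\min_{\rho>0}\{\rho+H(\rho)\},\qquad H(\rho)=\frac1n\sum_{j=1}^d\frac{\lambda_j(\lambda_1+\rho)}{\lambda_1+\rho-\lambda_j}.
\end{equation}
The number $\lambda_1+\beta$ is the value that random matrix theory predicts for the top eigenvalue of $\hat V$. We always have $\beta\ge2\lambda_1/\sqrt n$, and $\beta=2\sqrt{d/n}+d/n$ when $V=I$.

Let $k_0$ be the smallest positive integer such that $\theta$ lies in the span of $k_0$ eigenvectors of $\Sigma$, and put
\[
\ell=\min\{k_0,\log\log n\}.
\]
Thus $\ell$ is bounded when $d$ is bounded. It is also bounded, in any dimension, under the null and in the axis-aligned model.

\begin{theorem}\label{thm:main}
Consider any sequence of models \eqref{eq:model}.
\begin{enumerate}
\item {\bf Consistent:} If $\Delta\ge6\beta$ and $\sqrt n\,\Delta/\lambda_1\to\infty$, then $\Pow\to1$.
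\item {\bf Powerless:} If $\Delta\le\beta/7$ and $\sqrt{n/\ell}\;\beta/\lambda_1\to\infty$, then $\Pow\to0$.
\item {\bf Inconsistent:} If $\sqrt n\,\Delta/\lambda_1$ and $\ell$ are bounded, then $\limsup\Pow<1$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item When $\ell$ is bounded, the theorem characterizes consistency up to an absolute constant. It is necessary that $\sqrt n\Delta/\lambda_1\to\infty$ and that $\Delta>\beta/7$ eventually. The same conditions are sufficient with $6\beta$ in place of $\beta/7$.
\item Part 2 includes the null. The type I error tends to zero whenever $\sqrt n\beta/\lambda_1\to\infty$, for instance when $V=I$ and $d\to\infty$ at any rate.
\item The main difficulty is part 2. In high dimension $2$-means overfits both the data and the bootstrap sample, by amounts of the same order, so the constants have to be compared. Let $\lambda_1+\beta_k$ be the predicted top eigenvalue for a sample of size $n/k$. Up to smaller errors, we show that the between-cluster sum of squares is at most $c^2(\Lambda+\beta_{\pi/2})$ for the data. The bootstrap sample has been through two rounds of sampling, and its between-cluster sum of squares is at least $c^2(\lambda_1+\beta_2)$. The result then follows from $\pi/2<2$.
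\end{enumerate}

\section{Exact Thresholds}\label{sec:cases}

\subsection{Fixed Dimension}

\begin{theorem}\label{thm:fixed}
If $d$ is bounded, SigClust is consistent if and only if $\sqrt n\,\Delta/\lambda_1\to\infty$. If $d$, $\theta$ and $\Sigma$ are fixed, then:
\begin{enumerate}
\item SigClust is consistent if and only if $\Delta>0$. In the axis-aligned model, this condition is
\[
\sigma_2^2<\frac\pi2\kappa^2 .
\]
\item If $\Delta=0$ and the optimal pair of centers is unique, then
\[
\Pow\to1-\Phi\left(z_\alpha\sqrt{1+\frac{q(V)}{\pi-3}}\right),\qquad
q(V)=\frac{\big(\sum_{j\ge2}\lambda_j\big)^2+\sum_{j\ge2}\lambda_j^2}{(\tr V)^2}.
\]
This applies to the axis-aligned model when $\sigma_2^2>\max\{\pi\kappa^2/2,\sigma_3^2\}$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item For large $a$ the threshold is about $\pi a^2/8$, while the earlier bounds were about $a^2/4$ and $a^4/(16\sigma_1^2)$. The test is inconsistent at the boundary $\sigma_2^2=\pi\kappa^2/2$, as \citet{cbw2019} conjectured.
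\item For $d\ge2$ and $\alpha<1/2$, the limit in part 2 is below the level. With $d=2$, $\lambda_1=1.5\lambda_2$ and $\alpha=0.05$, it is about $0.0015$. The cause is the correlation between $T_n$ and its bootstrap critical value, which a deterministic critical value does not capture.
\item If $\Delta=0$, then by Theorem~\ref{thm:geom} a top eigenvector of $V$ is an eigenvector of $\Sigma$ orthogonal to $\theta$. This forces $\det[\theta,\Sigma\theta,\ldots,\Sigma^{d-1}\theta]=0$. Hence SigClust is consistent against Lebesgue-almost every fixed $(\theta,\Sigma)$, although it needs a sample size of order $\lambda_1^2/\Delta^2$.
\end{enumerate}

\subsection{Spherical Components in Increasing Dimension}

\begin{theorem}\label{thm:sph}
Let $\Sigma=I$, $\delta=\|\theta\|^2>0$ and
\[
\delta_*=\max\big\{n^{-1/4},\ (d/n)^{1/3},\ d/n\big\}.
\]
\begin{enumerate}
\item If $\delta/\delta_*\to\infty$ then $\Pow\to1$. If $\delta/\delta_*\to0$ then $\limsup\Pow<1$.
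\item Suppose that $d/n^{1/4}\to\infty$ and $d/n\to0$. Then $\Pow\to1$ if $\liminf n\delta^3/d>6$, and $\Pow\to0$ if $\limsup n\delta^3/d<6$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} When $\Sigma=I$ is known and $d\to\infty$, the minimax rate for $\delta$ is $\sqrt{d/n}$ \citep{verzelen2017}. SigClust matches this benchmark only when $d$ and $n$ have the same order.

\section{Conclusion}\label{sec:conc}

SigClust detects a balanced mixture when the non-Gaussianity seen by $2$-means exceeds both the sampling noise and the inflation of the top sample eigenvalue. Several questions remain. For general covariances we have not located the transition between $\beta/7$ and $6\beta$, and we do not know whether the factor $\ell\le\log\log n$ can be removed. Our results concern exact $2$-means and the sample covariance. The thresholded covariance estimates of \citet{liu2008} and \citet{huang2015} require a separate analysis, as do unbalanced mixtures.

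\appendix

\section{Proof of the Results on Population $2$-means}

Throughout the Appendix, $\eps$ is a vector of independent uniform signs, $g,h,g',h'$ are standard Gaussian vectors, and $Z,G$ are matrices with independent $N(0,1)$ entries. They are independent unless defined otherwise. Maxima over $u$ are over unit vectors. For $x,y\ge0$ put
\[
F(x,y)=\frac\pi2\big(\E|\sqrt x\,\eps_1+\sqrt y\,g_1|\big)^2,\qquad f(\tau)=F(\tau,1).
\]
Then $\Lambda=\max_uF\big((u^T\theta)^2,u^T\Sigma u\big)\le\pi\lambda_1/2$.

\begin{lemma}\label{lem:F}
The function $F$ is continuous and convex, $F(0,y)=y$, and $F(x,y)>x+y$ for $x>0$. For each $\tau\ge0$ there are $a_\tau\in(0,1]$ and $b_\tau\in[1,\pi/2]$ such that
\begin{equation}\label{eq:tangent}
F(x,y)\ge b_\tau x+a_\tau y,\quad\text{with equality if }x=\tau y .
\end{equation}
As $\tau\to0$, $f(\tau)=1+\tau+\tau^2/6+O(\tau^3)$ and $a_\tau=1-O(\tau^2)$. As $\tau\to\infty$, $f(\tau)/\tau\to\pi/2$.
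\end{lemma}

\begin{proof}
Let $E(m)=2\Phi(m)-1$ and $\psi(m)=\E|m+g_1|=mE(m)+2\phi(m)$. Then $\psi'=E$ and $f(m^2)=\frac\pi2\psi(m)^2$. The expansion of $f$ follows from $\psi(m)=c\{1+m^2/2-m^4/24+O(m^6)\}$, and the limit from $\psi(m)/m\to1$. Next, $f'(m^2)=\frac\pi2\psi(m)E(m)/m$, and
\[
\frac{d}{dm}\frac{\psi(m)E(m)}m=\frac{2\phi(m)}{m^2}\big\{(m^2-1)E(m)+2m\phi(m)\big\}.
\]
The expression in braces vanishes at $0$ and has derivative $2mE(m)>0$. So $f$ is strictly convex, and $f'$ increases from $1$ to $\pi/2$. Hence $F(x,y)=yf(x/y)$ is convex and exceeds $x+y$ for $x>0$. On the boundary, $F(x,0)=\pi x/2$. The tangent to $f$ at $\tau=m^2$ gives \eqref{eq:tangent}, with $b_\tau=f'(\tau)$ and $a_\tau=f(\tau)-\tau f'(\tau)=\pi\psi(m)\phi(m)$. This is positive, at most $f(0)=1$, and equal to $1-O(m^4)$.
\end{proof}

\begin{lemma}\label{lem:oned}
Let $Y=a\eps_1+bg_1$ and let $A$ be an event of probability $p\in(0,1)$. Then
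\[
\E[Y\mathbb I_A]\le\sqrt{p(1-p)}\,\E|Y| .
\]
The inequality is strict if $b\ne0$ and $p\ne1/2$.
\end{lemma}

\begin{proof}
If $b=0$, the left side is at most $|a|\min\{p,1-p\}$. Otherwise we may take $b=1$. Let $s=\E|Y|/c$, so that $|Y|$ and $s|g_1|$ have the same mean. Up to a constant, the logarithm of the ratio of their densities is $\log\cosh(ay)-y^2/2+y^2/(2s^2)$, which is concave in $y^2$. So the set on which the first density exceeds the second is an interval. By the crossing criterion of \citet{karlin1963}, this and the equality of the means imply $\E\chi(|Y|)\le\E\chi(s|g_1|)$ for all convex $\chi$. By symmetry, $\E\chi(Y)\le\E\chi(sg_1)$ as well. With $t=\Phi^{-1}(1-p)$ we get
\[
\E[Y\mathbb I_A]\le\E(Y-st)_++stp\le s\,\E(g_1-t)_++stp=s\phi(t).
\]
It remains to show that the even function $D=c^2\Phi(1-\Phi)-\phi^2$ is positive on $(0,\infty)$. We have $D'(t)=2\phi(t)\{t\phi(t)-(2\Phi(t)-1)/\pi\}$. The expression in braces vanishes at $0$, has derivative $\phi(t)(1-c^2-t^2)$, and tends to $-1/\pi$. So $D$ first increases and then decreases. Since $D(0)=D(\infty)=0$, it is positive.
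\end{proof}

\subsection{Proof of Theorem~\ref{thm:geom}}

Equal centers give an objective of at least $\tr V$. For $\mu_1\ne\mu_2$, let $u=(\mu_1-\mu_2)/\|\mu_1-\mu_2\|$ and $Y=u^TX_1$. The two centers have the same component $\mu_\perp$ orthogonal to $u$, and the cell of $\mu_1$ is $\{Y>t\}$ for some $t$. Let $p=\P(Y>t)$. Replacing each $u^T\mu_j$ by the mean of $Y$ on its cell shows that the objective is at least
\[
\tr V+\|\mu_\perp\|^2-\frac{(\E[Y\mathbb I_{\{Y>t\}}])^2}{p(1-p)}\ \ge\ \tr V-(\E|Y|)^2,
\]
by Lemma~\ref{lem:oned}. Equality holds throughout exactly when $\mu_\perp=0$, $t=0$ and $u^T\mu_1=-u^T\mu_2=\E|Y|$. This proves part 1.

For part 2, take a top unit eigenvector $u$ of $V$. By Lemma~\ref{lem:F}, $\Lambda\ge F((u^T\theta)^2,u^T\Sigma u)\ge\lambda_1$, and the last inequality is strict if $u^T\theta\ne0$.

In the axis-aligned model, $((u^T\theta)^2,u^T\Sigma u)=u_1^2(a^2/4,\sigma_1^2)+\sum_{j\ge2}u_j^2(0,\sigma_j^2)$. By convexity, $F$ at this point is at most $u_1^2\pi\kappa^2/2+\sum_{j\ge2}u_j^2\sigma_j^2$, with equality at each $u=e_j$. This gives $\Lambda$ and the stated maximizers. Finally, $\lambda_1=\max\{\sigma_1^2+a^2/4,\sigma_2^2\}$ and $\pi\kappa^2/2>\sigma_1^2+a^2/4$, which gives the criterion for $\Delta>0$. $\Box$

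\section{Bounds on the Between-Cluster Sum of Squares}

By scale invariance, we take $\lambda_1=1$ in this Appendix and the next.

\subsection{Preliminaries}

For a set $A\subset\{1,\ldots,n\}$ with $p=|A|/n\in(0,1)$, let $s_A=(\mathbf 1_A-p\mathbf 1)/\sqrt{np(1-p)}$. This is a unit vector orthogonal to $\mathbf 1$, and $s_{A^c}=-s_A$. For $y\in\R^n$ put
\[
N(y)=\max_A s_A^Ty/\sqrt n .
\]
This is a seminorm, and $N(y)\le\|y\|/\sqrt n$. If $X$ is an $n\times d$ data matrix, the split $(A,A^c)$ has between-cluster sum of squares $\|X^Ts_A\|^2$. Hence
\[
B_n:=\tr\hat V-W_n=B(X),\qquad\text{where }B(X)=\max_uN(Xu)^2 .
\]
Let $X^*$, $\hat V^*$ and $B^*=B(X^*)$ refer to the bootstrap sample, whose mean we may take to be zero. Put $\tilde B^*=B^*\tr\hat V/\tr\hat V^*$. Given the data, $\tr\hat V^*/\tr\hat V$ is a convex combination of $\chi^2_{n-1}/n$ variables. So, whatever the law of the data,
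\begin{equation}\label{eq:trace}
\tilde B^*=B^*\{1+O_p(n^{-1/2})\}.
\end{equation}
Since $T_n^*\le T_n$ is the event $\tilde B^*\ge B_n$, Markov's inequality gives
\begin{equation}\label{eq:markov}
1-\frac{\P(\tilde B^*\ge B_n)}\alpha\ \le\ \Pow\ \le\ \frac{\P(\tilde B^*<B_n)}{1-\alpha}.
\end{equation}

For $k\ge1$ let $\beta_k=\min_{\rho>0}\{\rho+kH(\rho)\}$, and let $\rho_k$ be a minimizer. The function $H$ is decreasing, $\rho H(\rho)$ is increasing, and $H(\rho)\ge\max\{1/(n\rho),\tr V/n\}$. Therefore
\begin{equation}\label{eq:betafacts}
\beta\ge\max\Big\{\frac2{\sqrt n},\frac{\tr V}n\Big\},\qquad\beta_k\le k\beta,\qquad\beta_{t^2k}\ge t\beta_k\quad(t\ge1).
\end{equation}
The last inequality holds because $\rho+t^2kH(\rho)\ge t\{\rho/t+kH(\rho/t)\}$. Put $r_n=\beta^{1/2}n^{-1/4}$, so that $r_n\ge n^{-1/2}$. If $0\preceq D\preceq V$ and $x\ge1+\rho_k+n^{-1/2}$, then
\begin{equation}\label{eq:quad}
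\frac xn\,h^TD(xI-D)^{-1}h\le H(\rho_k)+O_p(r_n).
\end{equation}
Indeed, the matrix of this quadratic form has trace at most $H(\rho_k)\le\beta$ and norm at most $(1+\sqrt n)/n$. So its variance is at most $4r_n^2$.

\begin{lemma}\label{lem:emp}
Uniformly over $y=a\eps+bg\in\R^n$ with $a^2+b^2\le1$, both $N(y)$ and $s_{\{i:y_i>0\}}^Ty/\sqrt n$ equal $\E|y_1|+O_p(n^{-1/2})$ (the latter for $y\neq0$). Moreover, there is a constant $\eta_0>0$ such that, with probability tending to one, $|s_A^Ty|/\sqrt n\le c/2$ for all these $y$ and all $A$ with $|A|/n\notin[\eta_0,1-\eta_0]$.
\end{lemma}

We call such sets $A$ \emph{unbalanced}, and the others \emph{balanced}.

\begin{proof}
By homogeneity take $a^2+b^2=1$, so that $\E|y_1|\ge c$. Writing $\P_n$ for the average over $i$, we have $s_A^Ty/\sqrt n=\P_n[(y-\bar y)\mathbf 1_A]/\sqrt{p(1-p)}$. For $p\le1/2$, H\"older's inequality bounds its absolute value by $\sqrt2\{p\,\P_n(y-\bar y)^4\}^{1/4}$. With probability tending to one, the fourth moment is bounded by an absolute constant for all $(a,b)$. This proves the last claim.

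Almost surely $y$ has no ties except for finitely many $(a,b)$, and these can be ignored since $N$ is continuous. Among sets of a given size, $s_A^Ty$ is then largest for a set $\{i:y_i>t\}$. This set is cut out by a half-plane in $(\eps_i,g_i)$. Half-planes form a VC class, so $\P_n\mathbf 1_A$, $\P_n[\eps\mathbf 1_A]$ and $\P_n[g\mathbf 1_A]$ are uniformly within $O_p(n^{-1/2})$ of their expectations \citep[Sections 2.5 and 2.6]{vw1996}. By Lemma~\ref{lem:oned}, the balanced sets give at most $\E|y_1|+O_p(n^{-1/2})$. The choice $t=0$ gives exactly $\E|y_1|+O_p(n^{-1/2})$.
\end{proof}

We write $\xi\lhd\xi'$ if $\P(\xi>t)\le2\P(\xi'>t)$ for all $t$. An upper bound $t_n+O_p(t_n')$, with $t_n$ and $t_n'$ deterministic, then passes from $\xi'$ to $\xi$. The next lemma is the standard Slepian--Gordon comparison.

\begin{lemma}\label{lem:slep}
Let $\mathcal D$ be a compact set of vectors, $L$ a matrix and $\psi$ a continuous function. Then
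\[
\max_{v\in\mathcal D,\,u}\{v^TZLu+\psi(v,u)\}\ \lhd\ \max_{v\in\mathcal D,\,u}\{\|Lu\|\,g^Tv+\|v\|\,h^TLu+\psi(v,u)\}.
\]
\end{lemma}

\begin{proof}
Write $w=Lu$, and add $\zeta\|v\|\|w\|$ to the left process, where $\zeta\sim N(0,1)$ is independent. The two processes now have equal means and variances. The left covariance exceeds the right one by $(\|v\|\|v'\|-v^Tv')(\|w\|\|w'\|-w^Tw')\ge0$. By Slepian's inequality \citep[Corollary 3.12]{lt1991}, the left maximum is stochastically smaller. The added term is nonnegative with probability $1/2$.
\end{proof}

\subsection{The Observed Sample}

\begin{lemma}\label{lem:data}
$\ c^2\Lambda-O_p(n^{-1/2})\ \le\ B_n\ \le\ c^2(\Lambda+\beta_{\pi/2})+O_p\big(r_n+\sqrt{\ell/n}\big)$.
\end{lemma}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:emp} to $Xu$, where $u$ attains $\Lambda$.

For the upper bound write $X=\eps\theta^T+Z\Sigma^{1/2}$. Applying Lemma~\ref{lem:slep} conditionally on $\eps$ gives
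\begin{equation}\label{eq:comp}
\sqrt{B_n}\ \lhd\ \max_u\Big\{N\big((u^T\theta)\eps+\|\Sigma^{1/2}u\|g\big)+\frac{h^T\Sigma^{1/2}u}{\sqrt n}\Big\}.
\end{equation}
Let $M_\tau=a_\tau\Sigma+b_\tau\theta\theta^T$. By \eqref{eq:tangent}, $M_\tau\preceq\Lambda I$ for every $\tau$, and for each $u$ there is a $\tau$ with $\E|u^TX_1|=c(u^TM_\tau u)^{1/2}$. By Lemma~\ref{lem:emp}, the first term in \eqref{eq:comp} equals this value up to a uniform $O_p(n^{-1/2})$ error.

Put $\rho=\rho_{\pi/2}+\sqrt{\ell/n}$ and $x=\Lambda+\rho$. Since $u^TM_\tau u+u^T(xI-M_\tau)u=x$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big\{c(u^TM_\tau u)^{1/2}+\frac{|h^T\Sigma^{1/2}u|}{\sqrt n}\Big\}^2\le c^2x+\frac xn\,h^T\Sigma^{1/2}(xI-M_\tau)^{-1}\Sigma^{1/2}h .
\end{equation}
For $a\in[0,1]$ let $v_a$ be the unit vector along $(xI-a\Sigma)^{-1}\theta$, with $v_a=0$ if $\theta=0$. By the Sherman--Morrison formula, $(xI-M_\tau)^{-1}-(xI-a_\tau\Sigma)^{-1}$ is a nonnegative multiple of $v_{a_\tau}v_{a_\tau}^T$. The multiple is at most $\|(xI-M_\tau)^{-1}\|\le1/\rho$. Hence
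\[
(xI-M_\tau)^{-1}\preceq(xI-\Sigma)^{-1}+\rho^{-1}v_{a_\tau}v_{a_\tau}^T .
\]
Let $\omega=\sup_a|h^T\Sigma^{1/2}v_a|$. By \eqref{eq:quad}, the right side of \eqref{eq:cs} is, for all $\tau$ at once, at most
\begin{equation}\label{eq:almost}
c^2(\Lambda+\beta_{\pi/2})+O_p\big(r_n+\sqrt{\ell/n}\big)+\frac{x\omega^2}{n\rho}.
\end{equation}

We claim that $\omega^2=O_p(\ell)$. All the $v_a$ lie in one subspace of dimension $k_0$, and $\|\Sigma\|\le1$. So $\E\omega^2\le k_0$. Also, the curve $a\mapsto v_a$ has speed at most $\|\Sigma(xI-a\Sigma)^{-1}\|\le1/(x-a)$. Its length is therefore at most $\log\{x/(x-1)\}\le\log(1+\sqrt n)$. Cut it into $O(\log n)$ arcs of length at most one. On each arc the supremum of $|h^T\Sigma^{1/2}v_a|$ is at most the initial value plus the total variation, so it has mean at most $2$. It is also a $1$-Lipschitz function of $h$, so it exceeds $2+t$ with probability at most $e^{-t^2/2}$. A union bound gives $\omega^2=O_p(\log\log n)$, which proves the claim.

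Since $x/\rho\le1+2\sqrt{n/\ell}$, the last term of \eqref{eq:almost} is $O_p(\sqrt{\ell/n})$. On squaring, the $O_p(n^{-1/2})$ error in \eqref{eq:comp} contributes $O_p(\sqrt{(1+\beta)/n})=O_p(r_n)$.
\end{proof}

\subsection{A Lower Bound on the Top Eigenvalue}

Let $m=n-1$.

\begin{lemma}\label{lem:edge}
Suppose that $\sqrt n\beta\to\infty$. Let $\Omega=\diag(w_1,\ldots,w_m)$ be deterministic, with
\[
0\le w_i\le5,\qquad\bar w:=\tr\Omega/n=1+O(n^{-1/2}),\qquad\tr(\Omega^2)/n\to2 .
\]
Let $A=\Omega^{1/2}ZV^{1/2}/\sqrt n$, where $Z$ is $m\times d$. Then $\|A\|^2\ge1+\beta_2-o_p(\beta)$.
\end{lemma}

\begin{proof}
We may take $V$ diagonal. Fix $\eta\in(0,1/2)$ and put
\[
z=1+\beta_2-\eta\beta\in[1,1+2\beta],\qquad\nu=\eta/60,\qquad\bar\beta=\beta/(1+\beta).
\]
Note that $\sqrt n\bar\beta\to\infty$. We must show that $\mathcal E=\{\|A\|^2\le z-\eta\beta\}$ has probability tending to zero. All inequalities below are asserted on $\mathcal E$ and for large $n$, and $C$ denotes constants that do not depend on $n$, $i$ or $j$. Define
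\[
R=(zI-A^TA)^{-1},\quad Q=z(zI-AA^T)^{-1}=I+ARA^T,\quad p=\frac{\tr(VR)}n,\quad t=\frac{\tr(\Omega Q)}n\ge\bar w .
\]
Both $\|R\|/n$ and $\|Q\|/n$ are at most $z/(n\eta\beta)\le Cn^{-1/2}$.

We use the following fact. For a fixed $M\succeq0$,
\begin{equation}\label{eq:lowquad}
g^TMg\ge(1-\nu)\tr M-\|M\|\xi,\qquad\text{where }\xi\ge0,\quad\E\xi\le1/(2\nu).
\end{equation}
Indeed, $D=\tr M-g^TMg$ satisfies $D\le\nu\tr M+D^2/(4\nu\tr M)$ and $\E D^2\le2\|M\|\tr M$.

\medskip\noindent{\bf Step 1: Removing a row.}
Let $R^{(i)}$ be defined like $R$, with the $i$th row of $A$ set to zero. Then $0\preceq R^{(i)}\preceq R$, and the difference has rank at most one. So $\tr(VR^{(i)})/n\ge p-Cn^{-1/2}$. By the Sherman--Morrison formula,
\[
Q_{ii}=\frac1{1-w_iq_i},\qquad q_i=\frac1nZ_{i\cdot}V^{1/2}R^{(i)}V^{1/2}Z_{i\cdot}^T .
\]
Apply \eqref{eq:lowquad} conditionally on the other rows, on the event that they form a matrix of squared norm at most $z-\eta\beta$. This event contains $\mathcal E$. We get $q_i\ge(1-\nu)p-\xi_i/\sqrt n$, with $\xi_i\ge0$ and $\E\xi_i\le C$. By the Cauchy--Schwarz inequality,
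\[
\frac{\bar w^2}t\le\frac1n\sum_i\frac{w_i}{Q_{ii}}=\bar w-\frac1n\sum_iw_i^2q_i .
\]
The assumptions on $\Omega$ now give
\begin{equation}\label{eq:row}
\frac1t+2(1-2\nu)p\le1+O_p(n^{-1/2}).
\end{equation}

\medskip\noindent{\bf Step 2: Removing a column.}
Let $Q^{(j)}$ be defined like $Q$, with the $j$th column of $A$ set to zero. Then $I\preceq Q^{(j)}\preceq Q$, the matrix $Q-Q^{(j)}$ has rank at most one, and
\[
R_{jj}=\frac1{z-\lambda_jq_j'},\qquad q_j'=\frac1nZ_{\cdot j}^T\Omega Z_{\cdot j}+\frac1nZ_{\cdot j}^T\Omega^{1/2}(Q^{(j)}-I)\Omega^{1/2}Z_{\cdot j}.
\]
The first term of $q_j'$ has mean $\bar w$ and variance $O(1/n)$. The matrix of the second quadratic form has norm at most $Cn^{-1/2}$ and trace at least $t-\bar w-Cn^{-1/2}$. Using \eqref{eq:lowquad} as in Step 1,
\[
q_j'\ge t'-\xi_j'/\sqrt n,\qquad t':=1+(1-\nu)(t-1)\ge\min\{1,\bar w\}\ge\tfrac12,
\]
with $\xi_j'\ge0$ and $\E\xi_j'\le C$. Call $j$ \emph{good} if $\xi_j'\le\nu\bar\beta\sqrt n/4$. The probability that $j$ is not good tends to zero uniformly in $j$. For good $j$,
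\[
q_j'\ge t'(1-\nu\bar\beta/2)\ge t'/(1+\nu\bar\beta).
\]

\medskip\noindent{\bf Step 3: Summing over the columns.}
Define the random number $\rho$ by $1+\rho=z(1+\nu\bar\beta)^2/t'$. With probability tending to one, the index $1$ is good. Then $R_{11}>0$ gives $t'<z(1+\nu\bar\beta)\le1+3\beta$. Together with $t'\ge1-O(n^{-1/2})$, this yields
\begin{equation}\label{eq:range}
\nu\bar\beta\le\rho\le4\beta,\qquad t\le1+4\beta .
\end{equation}
The $j$th term of $nH(\rho)$ is $\lambda_j/\{1-\lambda_j+\lambda_j\rho/(1+\rho)\}$. By \eqref{eq:range}, $\rho/(1+\rho)\in[\nu\bar\beta/2,4\bar\beta]$. So each term of $H(\rho)$ lies between $1/4$ and $2/\nu$ times the corresponding term of $H(\beta)$, which is deterministic. By Markov's inequality, the indices that are not good contribute a fraction $o_p(1)$ of $H(\beta)$, and hence of $H(\rho)$. For good $j$ we have $q_j'\ge z/(1+\rho)$, so $z\lambda_jR_{jj}$ is at least the $j$th term of $nH(\rho)$. Therefore
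\begin{equation}\label{eq:col}
zp\ge\{1-o_p(1)\}H(\rho).
\end{equation}

\medskip\noindent{\bf Step 4: Combining the bounds.}
By \eqref{eq:range}, $t'/t=1-\nu(t-1)/t\ge1-4\nu\bar\beta$. Thus
\[
\frac zt=\frac{(1+\rho)\,t'}{(1+\nu\bar\beta)^2\,t}\ge(1+\rho)(1-6\nu\bar\beta)\ge1+\rho-24\nu\beta .
\]
Multiply \eqref{eq:row} by $z$, and use \eqref{eq:col} and $z/\sqrt n=o(\beta)$. On $\mathcal E$, outside an event of vanishing probability,
\[
z+o_p(\beta)\ge1+\rho+2(1-3\nu)H(\rho)-24\nu\beta\ge1+\beta_2-30\nu\beta=z+\eta\beta/2 .
\]
Hence $\P(\mathcal E)\to0$.
\end{proof}

\subsection{The Bootstrap Sample}

\begin{lemma}\label{lem:boot}
Under the joint law of the data and the bootstrap sample:
\begin{enumerate}
\item[(a)] if $\beta\le1$, then $B^*\le c^2(1+5.1\beta)+O_p(r_n)$;
\item[(b)] if $\sqrt n\beta\to\infty$, then $B^*\ge c^2(1+\beta_2)-o_p(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
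We first replace the mixture by a Gaussian. Let $\Pi$ be the projection onto $\mathbf 1^\perp$. Expressing $\Pi X$ in an orthonormal basis of $\mathbf 1^\perp$ and using rotation invariance of the noise, we see that $n\hat V$ has the law of $Y^TY$, where
\[
Y=\|\Pi\eps\|\frac g{\|g\|}\theta^T+Z\Sigma^{1/2}\in\R^{m\times d}.
\]
The matrix $g\theta^T+Z\Sigma^{1/2}$ has independent $N(0,V)$ rows. Its distance from $Y$ in operator norm is $\|\theta\|\,\big|\|\Pi\eps\|-\|g\|\big|=O_p(1)$. Now $X^*$ has the law of $GY/\sqrt n$, where $G$ is $n\times m$, and $\|G\|=O_p(\sqrt n)$. Also $\sqrt{B(\cdot)}$ is $n^{-1/2}$-Lipschitz in operator norm. So, with a new $m\times d$ Gaussian matrix $Z$, there is a coupling in which
\[
\sqrt{B^*}=\sqrt{B(X^\circ)}+O_p(n^{-1/2}),\qquad X^\circ=GZV^{1/2}/\sqrt n .
\]
It suffices to prove both bounds for $B(X^\circ)$.

(a) Apply Lemma~\ref{lem:slep} to $G$, conditionally on $Z$. This gives
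\[
\sqrt{B(X^\circ)}\ \lhd\ \max_u\Big\{\frac{N(g)\|ZV^{1/2}u\|}{\sqrt n}+\frac{h^TZV^{1/2}u}n\Big\}=\max_{v\in\mathcal D,\,u}\frac{v^TZV^{1/2}u}{\sqrt n},
\]
where $\mathcal D\subset\R^m$ is the ball with center $h/\sqrt n$ and radius $N(g)=c+O_p(n^{-1/2})$. Apply Lemma~\ref{lem:slep} again, now to $Z$ and with new vectors $g',h'$. Uniformly on $\mathcal D$, we have $g'^Tv/\sqrt n\le c+O_p(n^{-1/2})$ and $\|v\|\le1+c+O_p(n^{-1/2})$. So the resulting maximum is at most
\[
\{1+O_p(n^{-1/2})\}\max_u\Big\{c\|V^{1/2}u\|+(1+c)\frac{|h'^TV^{1/2}u|}{\sqrt n}\Big\}.
\]
Let $k=(1+1/c)^2<5.1$ and $x=1+\rho_k+n^{-1/2}$. As in \eqref{eq:cs}, the square of the last maximum is at most
\[
c^2x+c^2k\,\frac xn\,h'^TV(xI-V)^{-1}h'\le c^2(1+\beta_k)+O_p(r_n),
\]
by \eqref{eq:quad}. Finally, $\beta_k\le k\beta$.

(b) Let $u$ be a top right singular vector of $\Pi X^\circ$. Let $O$ be independent and uniform among the orthogonal matrices that fix $\mathbf 1$. Then $OX^\circ$ has the same law as $X^\circ$, and $O\Pi X^\circ u/\|\Pi X^\circ\|$ has the same law as $\Pi g/\|\Pi g\|$. By Lemma~\ref{lem:emp},
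\[
B(OX^\circ)\ge N(O\Pi X^\circ u)^2=\{c^2+O_p(n^{-1/2})\}\,\|\Pi X^\circ\|^2/n .
\]
By rotation invariance of $Z$, the variable $\|\Pi X^\circ\|^2/n$ has the law of $\|\Omega^{1/2}ZV^{1/2}\|^2/n$, where $\Omega$ is the diagonal matrix of eigenvalues of $G^T\Pi G/n$. The matrix $G^T\Pi G$ is an $m\times m$ white Wishart matrix with $m$ degrees of freedom. Hence $\tr\Omega/n=1+O_p(1/n)$, while $\tr(\Omega^2)/n\to2$ and $\|\Omega\|\to4$ in probability. Apply Lemma~\ref{lem:edge} conditionally on $G$, and note that $(1+\beta)/\sqrt n=o(\beta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\noindent{\bf Part 1.}
Here $\beta\le\Delta/6\le1$ and $r_n\le\Delta^{1/2}n^{-1/4}=o(\Delta)$. By Lemma~\ref{lem:data}, Lemma~\ref{lem:boot}(a) and \eqref{eq:trace},
\[
B_n-\tilde B^*\ge c^2(\Delta-5.1\beta)-o_p(\Delta)\ge\{0.15\,c^2-o_p(1)\}\Delta .
\]
The claim follows from \eqref{eq:markov}.

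\medskip\noindent{\bf Part 2.}
Here $r_n$, $\sqrt{\ell/n}$ and $(1+\beta)/\sqrt n$ are all $o(\beta)$. By Lemma~\ref{lem:data}, Lemma~\ref{lem:boot}(b) and \eqref{eq:trace},
\[
\tilde B^*-B_n\ge c^2(\beta_2-\beta_{\pi/2}-\Delta)-o_p(\beta).
\]
Two applications of \eqref{eq:betafacts} give
\[
\beta_2-\beta_{\pi/2}\ge\big(2/\sqrt\pi-1\big)\beta_{\pi/2}\ge\big(\sqrt2-\sqrt{\pi/2}\big)\beta>0.16\,\beta .
\]
Since $1/7<0.16$, the claim follows from \eqref{eq:markov}.

\medskip\noindent{\bf Part 3.}
Suppose that $\Pow\to1$ along a subsequence. By part 2, $\sqrt n\beta$ is bounded along it. So $\tr V/n\to0$, and $B_n\le c^2+O_p(n^{-1/2})$ by Lemma~\ref{lem:data}. We construct a contiguous law under which the test often accepts.

Let $e$ be a top unit eigenvector of $V$ and let $x=(e^T\theta)^2$. Since $F(x,1-x)-1\le\Delta\to0$, Lemma~\ref{lem:F} gives $x\to0$. So $v=\Sigma e$ satisfies $\|v\|\le1$, $v^T\Sigma^{-1}v\le1$ and $e^Tv\to1$. Fix $K>0$ and let
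\[
X_i'=X_i+K\xi_iv,
\]
where the $\xi_i$ are independent Bernoulli$(n^{-1/2})$ variables. By convexity, the $\chi^2$ divergence of the law of $X_1+Kv$ from that of $X_1$ is at most $\exp(K^2v^T\Sigma^{-1}v)-1\le e^{K^2}$. The divergence for $X_1'$ is $1/n$ times as large. Let $\P$ and $\mathbb Q$ be the laws of the two samples. Then $\E_\P(d\mathbb Q/d\P)^2\le\exp(e^{K^2})$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contig}
\P(\text{accept})\ge\exp(-e^{K^2})\,\mathbb Q(\text{accept})^2 .
\end{equation}

Now run SigClust on $X'$. Below, the $O_p$ bounds do not depend on $K$, while the $o_p$ terms may. The sample covariance of $e^TX_i$ and $\xi_i$ is $o_p(n^{-1/2})$. So the sample variance of $e^TX_i'$ is $1+\{K^2+O_p(1)+o_p(1)\}/\sqrt n$. Using the direction $e$ in the bootstrap sample, Lemma~\ref{lem:emp} and \eqref{eq:trace} give
\[
\tilde B^*\ge c^2+\{c^2K^2-O_p(1)-o_p(1)\}/\sqrt n .
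\]

Next we bound $B(X')$, using $\|X'^Ts_A\|\le\|X^Ts_A\|+K|s_A^T\xi|$. Restricting \eqref{eq:comp} to unbalanced sets and using Lemma~\ref{lem:emp} and $\tr\Sigma/n\to0$, we find that $\|X^Ts_A\|/\sqrt n\le c/2+o_p(1)$ uniformly over these sets. Also $K\|\xi\|/\sqrt n=o_p(1)$. For balanced sets, the entries of $s_A$ are at most $(n\eta_0)^{-1/2}$ in absolute value. With probability tending to one $\sum_i\xi_i\le2\sqrt n$, and then $|s_A^T\xi|\le2\eta_0^{-1/2}$. Hence, for an absolute constant $C$,
\[
B(X')\le c^2+\{CK+O_p(1)+o_p(1)\}/\sqrt n .
\]
For $K$ large enough, the probability that $\tilde B^*<B(X')$ is eventually below $(1-\alpha)/2$. By \eqref{eq:markov}, $\mathbb Q(\text{accept})\ge1/2$. Then \eqref{eq:contig} contradicts $\Pow\to1$. $\Box$

\section{Proof of the Exact Thresholds}

\subsection{Proof of Theorem~\ref{thm:fixed}}

If $d$ is bounded then so is $\ell$, and taking $\rho=\lambda_1/\sqrt n$ in \eqref{eq:beta} gives $\beta=O(\lambda_1/\sqrt n)$. The first assertion follows from parts 1 and 3 of Theorem~\ref{thm:main}. Part 1 then follows from Theorem~\ref{thm:geom}.

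For part 2 take $\lambda_1=1$. Since $\Delta=0$, every top eigenvector of $V$ attains $\Lambda$ and is orthogonal to $\theta$. By uniqueness, $\lambda_1$ is simple, and its unit eigenvectors $\pm e$ are the only maximizers. The variables $y_i=e^TX_i$ are $N(0,1)$.

Let $J_n(u,t)=s_A^TXu/\sqrt n$ with $A=\{i:u^TX_i>t\}$, so that $\sqrt{B_n}=\max J_n$. Let $J$ be its population version. By Lemma~\ref{lem:oned}, the continuous function $J$ is maximized only at $(\pm e,0)$. The H\"older bound in Lemma~\ref{lem:emp} lets us restrict $(u,t)$ to a compact set. On this set $\sqrt n(J_n-J)$ is bounded in probability and asymptotically equicontinuous, because half-spaces form a VC class and $X_1$ has a density. So a maximizer $(\hat u,\hat t)$, with a suitable choice of sign, converges in probability to $(e,0)$, and
\[
0\le J_n(\hat u,\hat t)-J_n(e,0)\le(J_n-J)(\hat u,\hat t)-(J_n-J)(e,0)=o_p(n^{-1/2}).
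\]
Also $J_n(e,0)=\P_n|y|+O_p(1/n)$. Let $\hat\lambda_j$ be the ordered eigenvalues of $\hat V$. Since $\lambda_1$ is simple, $\hat\lambda_1=\P_ny^2+o_p(n^{-1/2})$. Therefore
\[
\sqrt n(B_n-c^2\hat\lambda_1)=\sqrt n\,\P_n\big(2c|y|-c^2y^2-c^2\big)+o_p(1)\rightsquigarrow N\Big(0,\frac{8(\pi-3)}{\pi^2}\Big).
\]
This is the limit law of the squared ratio of \citet{geary1935}.

By rotation invariance we may take $X^*=Z\hat D^{1/2}$, where $\hat D=\diag(\hat\lambda_j)$ and $Z$ is independent of the data. Then $\sqrt{B^*}$ is the maximum of $J_n^Z(u,t)/\|\hat D^{-1/2}u\|$, where $J_n^Z$ is computed from $Z$. The population version of the numerator depends only on $t$ and is maximized only at $t=0$. The denominator is minimized at $\pm e_1$. It converges uniformly in probability to a continuous function with no other minimizers. The same argument therefore gives $B^*=\hat\lambda_1(\P_n|Z_{\cdot1}|)^2+o_p(n^{-1/2})$. Moreover, $\tr\hat V^*=\sum_j\hat\lambda_j\P_nZ_{\cdot j}^2+O_p(1/n)$. Hence
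\[
\sqrt n(\tilde B^*-c^2\hat\lambda_1)=\sqrt n\,\P_n\Big[\big(2c|Z_{\cdot1}|-c^2Z_{\cdot1}^2-c^2\big)+c^2\Big(Z_{\cdot1}^2-\sum_j\frac{\lambda_j}{\tr V}Z_{\cdot j}^2\Big)\Big]+o_p(1).
\]
The two terms are uncorrelated, since ${\rm Cov}(|g_1|,g_1^2)=c$. The second has variance $8q(V)/\pi^2$. The leading term does not depend on the data, so the $p$-value is
\[
1-\Phi\left(\frac{\pi\sqrt n\,(B_n-c^2\hat\lambda_1)}{\sqrt{8\{\pi-3+q(V)\}}}\right)+o_p(1).
\]
The stated limit follows. $\Box$

\subsection{Proof of Theorem~\ref{thm:sph}}

We may take $\theta=\sqrt\delta\,e_1$. Then $k_0=1$, $\lambda_1=1+\delta$ and $\Delta=f(\delta)-1-\delta$. By Lemma~\ref{lem:F}, $\Delta\le\delta$, and $\Delta/\lambda_1$ lies between two positive constant multiples of $\min\{\delta^2,1\}$. Also
\[
H(\rho)=\frac{\lambda_1+\rho}n\Big(\frac{\lambda_1}\rho+\frac{d-1}{\delta+\rho}\Big).
\]
For any $t>0$ this gives
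\begin{equation}\label{eq:sphbeta}
\min\Big\{t,\frac{\lambda_1(d-1)}{n(\delta+t)}\Big\}\le\beta\le\lambda_1\Big(\frac3{\sqrt n}+\frac{2d}{n\delta}\Big).
\end{equation}
For the lower bound, consider $\rho\ge t$ and $\rho<t$ separately. For the upper bound, take $\rho=\lambda_1/\sqrt n$.

\medskip\noindent{\bf Part 1.}
If $\delta/\delta_*\to\infty$, then $\Delta/\beta\to\infty$ by \eqref{eq:sphbeta}, and part 1 of Theorem~\ref{thm:main} applies. Now let $\delta/\delta_*\to0$. Passing to subsequences, we may assume that $n^{1/4}\delta$ is bounded or tends to infinity. In the first case, part 3 of Theorem~\ref{thm:main} applies. In the second, $d\to\infty$ and $\min\{\delta,\delta^3\}=o(d/n)$. Then \eqref{eq:sphbeta} with $t=7\delta$ gives $\beta\ge7\Delta$ eventually. Since $\sqrt n\Delta/\lambda_1\to\infty$, part 2 of Theorem~\ref{thm:main} applies.

\medskip\noindent{\bf Part 2.}
Now $\delta_*=(d/n)^{1/3}\to0$ and $\sqrt n\delta_*^2\to\infty$. We may assume that $n\delta^3/d\to\gamma\in[0,\infty]$ with $\gamma\ne6$. The case $\gamma=\infty$ is covered by part 1. If $\gamma=0$, then \eqref{eq:sphbeta} with $t=\delta_*$ gives $\beta\ge\delta_*^2/2$ eventually, while $\Delta=o(\delta_*^2)$. So part 2 of Theorem~\ref{thm:main} applies.

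Let $0<\gamma<\infty$ and put $b_n=d/(n\delta)$. Then $\delta\to0$, $b_n\sim\delta^2/\gamma$ and $\sqrt n\,b_n\to\infty$. We use the following expansion for both samples.

\begin{lemma}\label{lem:sharp}
Let $\delta$ and $b_n$ be as above. Consider any sequence of models \eqref{eq:model} with means $\pm\mu e_1$, where $\mu^2\le\delta$, and component covariance $\diag(\sigma^2,\lambda_2,\ldots,\lambda_d)$. Suppose that $\lambda_1=\mu^2+\sigma^2\to1$, and that $\lambda_1-\lambda_j\sim\delta$ uniformly in $j\ge2$. Then
\[
B_n=c^2F(\mu^2,\sigma^2)+b_n+o_p(b_n).
\]
\end{lemma}

\begin{proof}
Here $\Lambda=F(\mu^2,\sigma^2)=\lambda_1+O(\delta^2)$. Taking $\rho=n^{-1/2}$ gives $c^2\beta_{\pi/2}\le b_n+o(b_n)$. So the upper bound follows from Lemma~\ref{lem:data} after rescaling.

For the lower bound write $X=[\,y,\ ZD^{1/2}]$ with $D=\diag(\lambda_2,\ldots,\lambda_d)$. Let $s={\rm sign}(y)/\sqrt n$, $h=Z^Ts$ and $w=h/\|h\|$. Given $y$, the vector $h$ is standard Gaussian and is independent of $(I-ss^T)Z$. So there is a standard Gaussian vector $g$, independent of $(y,h)$, such that
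\[
Zw=\|h\|s+(I-ss^T)g=g+r\,{\rm sign}(y),\qquad r=\frac{\|h\|-s^Tg}{\sqrt n}=\sqrt{\frac dn}\,\{1+o_p(1)\}.
\]
Put $t=\sqrt{d/n}/(c\delta)$, so that $c^2\delta t^2=b_n$ and $t^2=O(\delta)$. The vector $v=(1,\,tD^{-1/2}w)$ satisfies
\[
\|v\|^2\le1+t^2/\lambda_d,\qquad Xv=y+tg+tr\,{\rm sign}(y).
\]
Use the split $A=\{i:y_i+tg_i>0\}$. Since $t\to0$, we have $s_A^T{\rm sign}(y)/\sqrt n\to1$ in probability. By Lemma~\ref{lem:emp},
\[
N(Xv)\ge c\,F(\mu^2,\sigma^2+t^2)^{1/2}+b_n/c-o_p(b_n).
\]
By \eqref{eq:tangent} with $\tau=\mu^2/\sigma^2$, we have $F(\mu^2,\sigma^2+t^2)\ge\Lambda+a_\tau t^2=\Lambda+t^2-O(\delta^3)$. Therefore
\[
B_n\ge\frac{c^2(\Lambda+t^2)+2b_n-o_p(b_n)}{1+t^2/\lambda_d}=c^2\Lambda-\frac{c^2t^2(\Lambda-\lambda_d)}{\lambda_d+t^2}+2b_n-o_p(b_n).
\]
Since $\Lambda-\lambda_d\sim\delta$, the last fraction is $b_n+o(b_n)$.
\end{proof}

Applied to the data, Lemmas~\ref{lem:sharp} and~\ref{lem:F} give
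\[
B_n=c^2(1+\delta+\delta^2/6)+b_n+o_p(b_n).
\]
The observations are uniformly sub-Gaussian, so $\|\hat V-V\|=O_p(\sqrt{d/n})=o_p(\delta)$ \citep[Section 4.7]{vershynin2018}. Thus the eigenvalues $\hat\lambda_j$ of $\hat V$ satisfy the conditions of Lemma~\ref{lem:sharp} in probability. Applying it conditionally on the data, with $\mu=0$, gives
\[
B^*=c^2\hat\lambda_1+b_n+o_p(b_n).
\]
Partition $\hat V$ into blocks according to the first coordinate and the remaining ones. Then $\hat V_{11}=1+\delta+O_p(n^{-1/2})$ and $\|\hat V_{22}-I\|=o_p(\delta)$, and $n\|\hat V_{21}\|^2/\hat V_{11}$ has the $\chi^2_{d-1}$ law. By the Schur complement formula,
\[
\hat\lambda_1=\hat V_{11}+\hat V_{21}^T(\hat\lambda_1I-\hat V_{22})^{-1}\hat V_{21}=1+\delta+b_n+o_p(b_n).
\]
Combining these expansions with \eqref{eq:trace},
\[
B_n-\tilde B^*=c^2(\delta^2/6-b_n)+o_p(b_n)=c^2b_n\{\gamma/6-1+o_p(1)\}.
\]
By \eqref{eq:markov}, the power tends to one if $\gamma>6$ and to zero if $\gamma<6$. $\Box$

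\end{document}
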